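# Minimax Estimation of the Class Imbalance from Many Weak Classifiers Without Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ binary classifiers of unknown quality label the same $n$ instances, and that no true label is available. If their errors are independent, the class imbalance and the accuracies are known to be consistently estimable. How many instances does this take when $m$ is large and most classifiers are barely informative? Can a computationally efficient method manage with that many? We answer both questions up to constant factors. Let $s_1$ be the total signal of the ensemble, and let $s_2,s_3$ be the signal left after removing its best one or two members. If $n$ is below a constant times $m/s_1^2$, the minimax squared error for the class imbalance is of constant order. Above a larger constant times $m/s_1^2$, it is of order

$$
\min\Big\{1,\ \frac1n+\frac1{n s_1s_2s_3}+\frac{m}{n^2s_1^2s_2s_3^2}+\frac{m^2}{n^3s_1^3s_2^4}\Big\}.
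$$

One polynomial-time algorithm attains this rate, with no logarithmic loss and no knowledge of $s_1,s_2,s_3$. It also estimates all sensitivities and specificities. The lower bound rests on a general leave-one-out inequality for Fisher information under a random nuisance parameter.

## 1 Introduction

Consider a binary classification problem in which the only data are the predictions of $m$ classifiers on $n$ unlabeled instances. The classifiers may be crowd workers, diagnostic tests or models trained elsewhere. In the model of Dawid and Skene (1979), they err independently given the true label. The unknowns are the sensitivity and specificity of each classifier and the class imbalance $b$.

Parisi et al. (2014) observed that, off its diagonal, the covariance matrix of the classifiers has rank one. Jaffe, Nadler and Kluger (2015) showed that $b$ is the one further number needed to recover all sensitivities and specificities. Their main theorem states that the maximizer of a restricted likelihood converges to $b$ in probability, provided all accuracies are bounded away from 0 and 1. They also proved that a tensor estimator has error $O_P(n^{-1/2})$. Both results concern a fixed ensemble, and the dependence on the number and quality of the classifiers was left open. This leaves two questions: (i) what is the smallest achievable error as a function of $n$, $m$ and the strength of the ensemble; and (ii) can it be achieved efficiently, without knowing that strength?

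In this paper we replace the consistency theorem by matching finite-sample upper and lower bounds. In Sec. 3 we estimate all parameters from three given weighted votes. In Sec. 4 we learn these votes from the data, and bound the error of the resulting estimator (Theorem 1). In Sec. 5 we prove that every term of this bound is necessary, as is its condition on the sample size (Theorem 2). One consequence is that the class imbalance can be estimated with the help of classifiers so weak that the sample cannot tell whether any one of them is better or worse than random.

**Related Work.** Zhang et al. (2016) give finite-sample guarantees for a spectral method followed by EM, also for multiclass and incomplete data. Their spectral step needs three unweighted group averages to be informative, and its sample size bound grows as the inverse 13th power of a singular value. Their EM step is optimal up to logarithms when the ensemble is strong enough to recover every label. Bonald and Combes (2017) obtain minimax rates for the accuracies when $b=0$ and each sensitivity equals the corresponding specificity. Their rates depend on the three best individual classifiers. Jain and Oh (2014) and Gordon et al. (2024) learn mixtures of product distributions under incoherence or coordinatewise separation conditions. To our knowledge, the minimax rate for $b$ with many weak classifiers has not been determined before.

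In neighboring models, Abraham, Gassiat and Naulet (2023a,b) give minimax bounds for two-state hidden Markov models near non-identifiability. Doss et al. (2023) find the Wasserstein rate for high-dimensional Gaussian mixtures. Gassiat, Rousseau and Vernet (2018) estimate the weights of a fixed three-block mixture efficiently, and Tang et al. (2026) estimate the joint law of a discrete multiview model. The $m$-dependent terms in our rate resemble those that arise with many weak instruments (Chao and Swanson, 2005).

Several of our tools are borrowed. The moment identities in Sec. 3 are those of Jaffe et al., applied to three groups as in Anandkumar, Hsu and Kakade (2012) and Zhang et al. Projecting on a roughly estimated direction before taking moments appears in Abraham et al. (2023b) and Doss et al. The Gram matrix with deleted diagonal is used as in Ndaoud (2022). The lower bound below the threshold is a standard second moment argument for spiked models (Perry et al., 2018).

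## 2 Problem Setup

Let $Y\in\{\pm1\}$ be the label of an instance, and let $b=\mathbb EY$. Let $\mathbf f\in\{\pm1\}^m$, with $m\ge3$, be the vector of predictions. Classifier $i$ has sensitivity and specificity

$$\psi_i=\Pr(f_i=1\mid Y=1),\qquad \eta_i=\Pr(f_i=-1\mid Y=-1).$$

We assume that (i) the data are $n$ i.i.d. copies of $\mathbf f$; (ii) $f_1,\dots,f_m$ are jointly independent given $Y$; and (iii) $|b|\le1-\delta$ for some $\delta\in(0,\frac12]$. Our algorithm does not use $\delta$, and $\psi_i,\eta_i$ may lie anywhere in $[0,1]$. Positive constants $c,C$ depend only on $\delta$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

The standardized label $\xi=(Y-b)/\sqrt{1-b^2}$ has third moment $\alpha=-2b/\sqrt{1-b^2}$. With $\boldsymbol\mu=\mathbb E\mathbf f$,

$$\mathbb E[\mathbf f\mid Y]=\boldsymbol\mu+\xi\mathbf v,\qquad v_i=\sqrt{1-b^2}\,(\psi_i+\eta_i-1).$$

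Solving for the original parameters, as in Jaffe et al., gives

$$
b=\frac{-\alpha}{\sqrt{4+\alpha^2}},\quad
\psi_i=\frac{1+\mu_i}2+v_i\frac{\sqrt{4+\alpha^2}+\alpha}4,\quad
\eta_i=\frac{1-\mu_i}2+v_i\frac{\sqrt{4+\alpha^2}-\alpha}4. \tag{1}
$$

Swapping the names of the two classes maps $(b,\mathbf v)$ to $(-b,-\mathbf v)$ and preserves the law of the data. We therefore estimate the parameters up to one common swap, and return to this ambiguity at the end of Sec. 4.

Order the entries of $\mathbf v$ so that $v_{(1)}^2\ge\dots\ge v_{(m)}^2$, and define

$$s_k=\sum_{i\ge k}v_{(i)}^2,\qquad \bar s_k=\min\{1,s_k\},\qquad k=1,2,3.$$

Thus $s_3>0$ is the usual identifiability condition that three classifiers be informative. Our rate is

$$
\rho=\rho(s_1,s_2,s_3)=\frac1n+\underbrace{\frac1{ns_1s_2s_3}}_{\rho_1}+\underbrace{\frac m{n^2s_1^2s_2s_3^2}}_{\rho_2}+\underbrace{\frac{m^2}{n^3s_1^3s_2^4}}_{\rho_3}. \tag{2}
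$$

Since $v_i^2\le\bar s_1$, we measure the error for classifier $i$ on that scale, by

$$\mathrm{err}_i=\min\{\bar s_1,\ (\hat\psi_i-\psi_i)^2+(\hat\eta_i-\eta_i)^2\}.$$

## 3 Estimating $b$, $\psi$ and $\eta$ from three given views

We first remove $\boldsymbol\mu$. From three independent prediction vectors, form the contrast

$$\mathbf x=\frac{2\mathbf f-\mathbf f'-\mathbf f''}{\sqrt6}=\zeta\mathbf v+\boldsymbol\varepsilon,\qquad \zeta=\frac{2\xi-\xi'-\xi''}{\sqrt6}.$$

Here $|x_i|\le2$ and $|\zeta|\le C$, and the first three moments of $\zeta$ are $0$, $1$ and $\alpha/\sqrt6$. Given the labels, the $\varepsilon_i$ are independent and centered. By Hoeffding's lemma they are 1-sub-Gaussian, meaning that $\mathbb Ee^{t\varepsilon_i}\le e^{t^2/2}$ for all $t$. We divide the data into six independent batches of $N=\lfloor n/18\rfloor$ contrasts, and write $\hat{\mathbb E}_k$ for an average over batch $k$.

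Let $G_1,G_2,G_3$ partition the classifiers. For a vector $\mathbf u_g$ supported on $G_g$ with $\|\mathbf u_g\|\le1$, we call the weighted vote $U_g=\langle\mathbf u_g,\mathbf x\rangle$ a *view*. Its *strength* is $a_g=\langle\mathbf u_g,\mathbf v\rangle$. Put $P=a_1a_2a_3$ and $Q=P^2$. For $g\ne h$ and $i\notin G_g$, conditional independence gives

$$\mathbb E[U_gU_h]=a_ga_h,\qquad \mathbb E[x_iU_g]=v_ia_g,\qquad \mathbb E[U_1U_2U_3]=\alpha P/\sqrt6.$$

These identities suggest the following estimates, all computed on one batch:

$$
\hat Q=\prod_{g<h}\hat{\mathbb E}[U_gU_h],\qquad
\hat\alpha=\frac{\sqrt6\,\hat{\mathbb E}[U_1U_2U_3]}{\hat Q^{1/2}},\qquad
\hat v_i=\frac{\hat{\mathbb E}[x_iU_1]\,\hat{\mathbb E}[U_2U_3]}{\hat Q^{1/2}}. \tag{3}
$$

For $i\in G_1$ we exchange $U_1$ and $U_2$ in the last formula. If $\hat Q\le0$, we set $\hat\alpha=0$ and $\hat{\mathbf v}=0$. Let $\hat{\boldsymbol\mu}$ be the mean of the $3N$ prediction vectors behind the batch. Substitution in Eq. (1) yields $\hat b,\hat\psi_i,\hat\eta_i$. The next lemma bounds their errors. All lemmas and theorems are proved in the appendix.

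**Lemma 1.** *Fix three views with $a_g^2\le2\bar s_1$ and $Q>0$, and name the classes so that $P>0$. Then, for every $i$,*

$$\mathbb E(\hat b-b)^2\le\frac C{NQ},\qquad \mathbb E\,\mathrm{err}_i\le\frac{C\bar s_1}{NQ}.$$

It therefore suffices to find three views with $Q$ of order at least $1/(n\rho)$.

## 4 Estimation with unknown views

### 4.1 Generating candidate views

The best weights depend on how the signal is distributed. A dominant classifier should form a view by itself, since adding poorly estimated weights on the others dilutes it. A group of weak classifiers should be pooled. Algorithm 1 guesses which situation holds. In it, $\propto$ denotes scaling to unit norm. If a group is empty, or a vector to be scaled is zero, the algorithm returns zero views.

> **Algorithm 1: One candidate**
>
> 1. Assign each classifier independently and uniformly to $G_1$, $G_2$ or $G_3$.
> 2. Construct $\mathbf u_1$ by one of three rules, chosen uniformly at random.
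>    - (a) Take the indicator of the $i\in G_1$ maximizing $\langle\hat{\mathbb E}_1[x_i\mathbf x_{G_2}],\hat{\mathbb E}_2[x_i\mathbf x_{G_2}]\rangle$.
>    - (b) Take the leading left singular vector of $\hat{\mathbb E}_1[\mathbf x_{G_1}\mathbf x_{G_2}^\top]$.
>    - (c) Let $H$ be the $N\times N$ Gram matrix of the vectors $\mathbf x_{l,G_2}$ in batch 1, with its diagonal set to zero. Let $\mathbf y$ be a unit eigenvector for its largest eigenvalue. Take $\mathbf u_1\propto\sum_ly_l\mathbf x_{l,G_1}$.
> 3. Compute $\mathbf w=\hat{\mathbb E}_3[U_1\mathbf x]$, and take $\mathbf u_3\propto\mathbf w_{G_3}$.
> 4. Toss a fair coin. On heads, let $\mathbf u_2$ be the indicator of the $i\in G_2$ maximizing $|w_i|$. On tails, take $\mathbf u_2\propto\mathbf w_{G_2}$.

We call the partition, the rule and the coin the *seed* of the candidate.

**Lemma 2.** *There is $C_0=C_0(\delta)\ge1$ with the following property. Suppose $s_3>0$ and $ns_1^2\ge C_0m$. Then there is a set of good seeds, which has probability at least $1/180$ and does not depend on the data. For each good seed, with probability at least $1-C\rho$,*

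$$\prod_{g=1}^3\min\{1,a_g^2\}\ge\frac c{n\rho}.$$

### 4.2 Selecting a candidate

Choosing the candidate with the largest $\hat Q$ would call for a union bound over all candidates. We instead choose at random from a top fraction of them, which avoids a logarithmic loss.

> **Algorithm 2: Estimating the class imbalance and the accuracies**
>
> 1. Run Algorithm 1 with $400N$ independent seeds, always on batches 1–3.
> 2. In every candidate, divide each $\mathbf u_g$ by $(1+\hat{\mathbb E}_4U_g^2)^{1/2}$.
> 3. Compute $\hat Q$ for every candidate on batch 5. Choose uniformly among the $N$ candidates with the largest values.
> 4. Apply Eqs. (3) and (1) to the chosen candidate on batch 6.

The algorithm uses $O(n)$ spectral decompositions and runs in polynomial time. For $n<18$ it may return $\hat b=0$ and arbitrary accuracies.

**Theorem 1.** *Assume (i)–(iii), $s_3>0$ and $ns_1^2\ge C_0m$. Up to one common, data-dependent swap of the class names, the output of Algorithm 2 satisfies*

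$$\mathbb E(\hat b-b)^2\le C\rho,\qquad \max_i\mathbb E\,\mathrm{err}_i\le C\bar s_1\rho.$$

The swap is usually resolved by assuming that most classifiers are better than random. Suppose that at least $(\frac12+\gamma)m$ of them have $v_i\ge\tau$, where $\gamma,\tau>0$. Swap the output unless most $\hat v_i$ are positive. In the naming of Theorem 1, such a classifier receives the correct strict sign unless $\mathrm{err}_i\ge\tau^2/2$. The final naming can be wrong only if this happens to at least $\gamma m$ of them. By Markov's inequality, that event has probability at most $C\bar s_1\rho/(\gamma\tau^2)$.

For a fixed ensemble, the signed estimate thus has mean squared error $O(1/n)$. In particular, it has the consistency property in Theorem 1 of Jaffe et al., without their bounds on $\psi_i$ and $\eta_i$.

## 5 The minimax rate

The terms $\rho_2$ and $\rho_3$ are the price of not knowing which weak classifiers are better than random. To show that this price must be paid, we draw the signs of the $v_i$ at random. The observations then become dependent, and their Fisher information is no longer additive. The following general lemma restores additivity up to a constant.

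**Lemma 3.** *Let $\sigma$ take finitely many values, with a law that does not depend on $b$. Given $\sigma$, let $X_1,X_2,\dots$ be i.i.d. on a finite set, with a positive density $p_{b,\sigma}$ differentiable in $b$. Let $I_n$ be the Fisher information for $b$ in the marginal law of $(X_1,\dots,X_n)$, and let*

$$J_k=\mathbb E\Big(\mathbb E\big[\partial_b\log p_{b,\sigma}(X_1)\mid X_1,\dots,X_k\big]\Big)^2.$$

*Then $I_n\le6nJ_{2n}$.*

Here $J_k$ is the information in one observation when the other $k-1$ serve only to learn $\sigma$. The proof has two steps. The first resembles the stability bound for cross-validation of Kale, Kumar and Vassilvitskii (2011). The second is a pigeonhole argument of the kind used by Montanari (2008).

For $\mathbf r\in[0,\frac14]^m$, let $\mathcal F(\mathbf r)$ be the family of ensembles with $\boldsymbol\mu=0$, $|v_i|=r_i$ and $b\in[0,\frac12]$. All their sensitivities and specificities lie in $[\frac14,\frac34]$.

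**Lemma 4.** *Suppose $s=\|\mathbf r\|^2\le1$, and put $q_i=r_i^2\min\{1,nsr_i^2\}$. Every estimator $\hat\beta$ satisfies*

$$\sup_{\mathcal F(\mathbf r)}\mathbb E(\hat\beta-|b|)^2\ge\frac c{1+n\sum_{i<j<k}q_iq_jq_k}.$$

Now fix $A=(A_1,A_2,A_3)$ with

$$0<A_3\le A_2\le A_1\le\min\{A_3+\tfrac1{32},\ \tfrac m{64}\}. \tag{4}$$

Every ensemble has $s_1\le s_3+2$ and $s_1\le m$. Hence Eq. (4) holds for every attainable triple with $s_3>0$, after division by 64. Let $\Theta(A)$ consist of all ensembles satisfying (ii), (iii) and $s_k\ge A_k$ for $k=1,2,3$. Define

$$\mathcal M_n(A)=\inf_{\hat\beta}\sup_{\Theta(A)}\mathbb E(\hat\beta-|b|)^2.$$

**Theorem 2.** *For all $n\ge1$, $m\ge3$ and $A$ satisfying Eq. (4):*

*(a) If $nA_1^2\le m/500$, then $\mathcal M_n(A)\asymp1$.*

*(b) Always $\mathcal M_n(A)\ge c\min\{1,\rho(A)\}$. If $nA_1^2\ge C_0m$, then $\mathcal M_n(A)\asymp\min\{1,\rho(A)\}$.*

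*(c) Suppose $nA_1^2\ge C_0m$ and $A_1\le\frac1{16}$. Under squared error truncated at $A_1$, the minimax risk over $\Theta(A)$ for estimating $(\psi_1,\eta_1)$ up to the swap is of order $A_1\min\{1,\rho(A)\}$.*

*These statements remain true if $\Theta(A)$ is restricted to ensembles in which most classifiers are better than random.*

For $t$ below a small constant, the least $n$ with $\mathcal M_n(A)\le t^2$ is therefore

$$
n\asymp\frac m{A_1^2}+\frac1{t^2}+\frac1{t^2A_1A_2A_3}+\frac{m^{1/2}}{tA_1A_2^{1/2}A_3}+\frac{m^{2/3}}{t^{2/3}A_1A_2^{4/3}}. \tag{5}
$$

Each of the last two terms can dominate. Fix $t$ and a small constant $A_1$, and let $m$ grow.

- **Two experts and a weak crowd.** If $A_2=A_1$ and $A_3=m^{-3/4}$, then $n\asymp m^{5/4}$.
- **One expert and a weak crowd.** If $A_2=A_3=m^{-1/2}$, then $n\asymp m^{4/3}$.

In both cases the experts alone do not identify $b$. If the remaining signal is spread evenly, each member of the crowd has $nv_i^2\to0$. Even the true labels would then not reveal the sign of its $v_i$.

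## 6 Summary and Discussion

We determined, up to constants, how many unlabeled instances are needed to estimate the class imbalance, and gave one efficient algorithm that attains this number on all the classes $\Theta(A)$.

Several questions remain. Our estimator is designed for analysis and has large constants, and we do not know whether the restricted likelihood estimator attains the same rate. We locate the transition at $n\asymp m/A_1^2$ only up to a constant factor. It is also a worst-case threshold, which further structure such as an informative majority vote can lower. Finally, we have not tracked the dependence on $\delta$, or treated missing predictions or more than two classes.

## Appendix A: Estimation from three views

A view of strength $a$ equals $a\zeta$ plus noise that is centered and 1-sub-Gaussian given the labels. Hence, for $1\le p\le8$,

$$\mathbb E[U\zeta]=a,\qquad a^2\le\mathbb EU^2\le1+a^2,\qquad \|U\|_{L^p}\le C(1+|a|). \tag{6}$$

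Suppose that all $a_g^2\le2$, and that each $\hat{\mathbb E}[U_gU_h]$ with $g\ne h$ has error at most $\Delta$. In the expansion of $\hat Q$, the three terms linear in the errors have coefficients $Pa_g$. Thus

$$|\hat Q-Q|\le C(|P|\Delta+\Delta^2+\Delta^3). \tag{7}$$

*Proof of Lemma 1.* Fix $i$, and let $\Delta$ be the largest error among the five empirical moments in Eq. (3). By Eq. (6), $\mathbb E\Delta^2\le C/N$. For a small constant $c$, the event $\Delta>cP$ has probability at most $C/(NQ)$. The two losses are bounded by 4 and by $\bar s_1$, so this event contributes no more than the claimed bounds.

Now let $\Delta\le cP$, and note that $Q\le8\bar s_1^3$. Eq. (7) gives $|\hat Q-Q|\le CP\Delta$. Hence $\hat Q>0$ and $|\hat Q^{1/2}-P|\le C\Delta\le P/2$. For $i\notin G_1$, the numerator of $\hat v_i$ differs from $v_iP$ by at most

$$\Delta(|v_ia_1|+|a_2a_3|+\Delta)\le C\bar s_1\Delta,$$

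and the case $i\in G_1$ is symmetric. Since $|\alpha|\le C$ and $v_i^2\le\bar s_1$,

$$|\hat\alpha-\alpha|\le C\Delta/P,\qquad|\hat v_i-v_i|\le C\sqrt{\bar s_1}\,\Delta/P.$$

The three functions of $\alpha$ in Eq. (1) are Lipschitz. Therefore $|\hat b-b|\le C\Delta/P$, and the errors of $\hat\psi_i$ and $\hat\eta_i$ are at most $|\hat\mu_i-\mu_i|+C\sqrt{\bar s_1}\Delta/P$. Square and take expectations, using $\mathbb E(\hat\mu_i-\mu_i)^2\le1/N\le8\bar s_1/(NQ)$. ∎

## Appendix B: The candidate views

We use the following consequence of Bernstein's inequality and a $\frac14$-net of the sphere (Vershynin, 2018, Theorem 2.8.1 and Sec. 4.4). Let $W$ be a symmetric $d\times d$ random matrix. Suppose that for each unit $\mathbf y$, the form $\mathbf y^\top W\mathbf y$ is a sum of at most $k$ independent centered variables of sub-exponential norm at most $C$. Then, with probability at least $1-2e^{-t}$,

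$$\|W\|\le C\big(\sqrt{k(d+t)}+d+t\big). \tag{8}$$

We also need an auxiliary lemma. Write $\boldsymbol\zeta\in\mathbb R^N$ for the values of $\zeta$ in a batch.

**Lemma 5.** *Let $G$ be a group with $S=\|\mathbf v_G\|^2>0$. Condition on the other batches, on the labels, and on the predictions outside $G$. Let $\mathbf y$ be a unit vector determined by these, with $\langle\mathbf y,\boldsymbol\zeta\rangle^2\ge\lambda>0$. Put $\mathbf w=\sum_ly_l\mathbf x_{l,G}$.*

*(a) Except with probability $C/(\lambda S)$, we have $\langle\mathbf w,\mathbf v_G\rangle^2/\|\mathbf w\|^2\ge c\min\{S,\lambda S^2/m\}$.*

*(b) Except with probability $Cm/(\lambda^2\|\mathbf v_G\|_\infty^4)$, any maximizer $i$ of $|w_i|$ has $|v_i|\ge\|\mathbf v_G\|_\infty/2$.*

*Proof.* Write $\mathbf w=\kappa\mathbf v_G+\mathbf z$ with $\kappa=\langle\mathbf y,\boldsymbol\zeta\rangle$. The $z_i$ are independent, centered and 1-sub-Gaussian. By Chebyshev's inequality,

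$$\Pr\big(|\langle\mathbf z,\mathbf v_G\rangle|>|\kappa|S/2\big)\le\frac4{\kappa^2S},\qquad
\Pr\big(\|\mathbf z\|^2>2m+\kappa^2S\big)\le\frac{Cm}{(m+\kappa^2S)^2}\le\frac C{\kappa^2S}.$$

Outside these events, the ratio in (a) is at least $\kappa^2S^2/(16(\kappa^2S+m))$, which proves (a). For (b) it suffices that $\max_i|z_i|\le|\kappa|\|\mathbf v_G\|_\infty/4$. Fourth moments and a union bound give the stated probability. ∎

*Proof of Lemma 2.* We may assume that $\rho$ is below a small constant, since otherwise the probability bound is vacuous. In particular, $N$ is large and $n\le36N$. Renumber the classifiers so that $v_1^2\ge v_2^2\ge\cdots$.

If $s_1\le4$, then $\bar s_k\ge s_k/4$ for all $k$. If $s_1>4$, then $s_3\ge s_1-2\ge s_1/2$, and all $\bar s_k$ equal 1. In both cases

$$\frac1{N\bar s_1\bar s_g}\le\frac1{N\bar s_1\bar s_2\bar s_3}\le C\rho,\qquad g=1,2,3. \tag{9}$$

**Step 1: Good seeds.** Put $S_g=\|\mathbf v_{G_g}\|^2$. With probability $1/27$, classifier $g$ lies in $G_g$ for $g=1,2,3$. Condition on this event, under which $S_g\le s_g$.

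If $v_3^2\ge s_3/100$, then every $S_g\ge s_3/100$. Otherwise, $\sum_{i\in G_g,\,i\ge4}v_i^2$ has mean at least $0.33s_3$ and variance at most $\frac29s_3^2/100$. By Chebyshev's inequality, all three of these sums are at least $s_3/100$ with probability at least $0.9$. Also $S_g\ge v_g^2$ and $s_g\le2v_g^2+s_3$. Hence, with overall probability at least $1/30$,

$$g\in G_g\quad\text{and}\quad s_g/102\le S_g\le s_g\qquad(g=1,2,3). \tag{10}$$

Let $C_1\ge4$ be a large constant, fixed in Step 2 before $C_0$. Call a seed good if it satisfies Eq. (10) and both of the following:

- Its rule is (c) when $s_1>C_1$, is (a) when $s_2<s_1/2$, and is (b) otherwise. The first two cases are disjoint, because $s_2<s_1/2$ forces $s_1<2$.
- Its coin shows heads exactly when $s_3<s_2/2$.

Good seeds have probability at least $1/180$. Fix one.

**Step 2: The first view.** We show that $a_1^2\ge c\bar s_1$, except with probability $C\rho$.

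*Rule (c).* Here $S_1,S_2\ge s_1/204$. Let $E$ be the $|G_2|\times N$ noise matrix of batch 1, and let $\mathbf h=E^\top\mathbf v_{G_2}$. Then $H$ is the off-diagonal part of

$$S_2\boldsymbol\zeta\boldsymbol\zeta^\top+\boldsymbol\zeta\mathbf h^\top+\mathbf h\boldsymbol\zeta^\top+E^\top E.$$

By Chebyshev's inequality, $N/2\le\|\boldsymbol\zeta\|^2\le2N$ and $\|\mathbf h\|^2\le2NS_2$, except with probability $C/N$. The quadratic form of the off-diagonal part of $E^\top E$ at a fixed unit vector $\mathbf y$ is

$$\sum_{i\in G_2}\Big[\Big(\sum_ly_lE_{il}\Big)^2-\sum_ly_l^2E_{il}^2\Big].$$

Given the labels, Eq. (8) applies to it with $k=m$ and $d=t=N$. Deleting a diagonal at most doubles an operator norm. Thus, except with probability $C/N$,

$$\|H-S_2\boldsymbol\zeta\boldsymbol\zeta^\top\|\le C\big(S_2+N\sqrt{S_2}+\sqrt{mN}+N\big),$$

where $C$ does not depend on $C_0$ or $C_1$. The right side is at most $NS_2/8$ once $N$, $C_1$ and $C_0$ are large. The leading eigenvector then satisfies

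$$\langle\mathbf y,\boldsymbol\zeta\rangle^2\ge\|\boldsymbol\zeta\|^2-N/4\ge N/4.$$

Lemma 5(a) with $G=G_1$ gives $a_1^2\ge c\min\{S_1,NS_1^2/m\}\ge c$, except with probability $C/N$.

*Rule (b).* Again $S_1,S_2\ge s_1/204$, and now $s_1\le C_1$. Every unit projection of $\mathbf x$ therefore has bounded sub-Gaussian norm. Apply Eq. (8) to $N(\hat{\mathbb E}_1-\mathbb E)[\mathbf x\mathbf x^\top]$, with $k=N$, $d=m$ and $t=c_1Ns_1^2$. We have $(m+t)/N\le(36/C_0+c_1)s_1^2$. For $c_1$ small and $C_0$ large, this yields

$$\big\|\hat{\mathbb E}_1[\mathbf x_{G_1}\mathbf x_{G_2}^\top]-\mathbf v_{G_1}\mathbf v_{G_2}^\top\big\|\le\tfrac14\sqrt{S_1S_2}.$$

The failure probability is $2e^{-t}\le2/t\le C\rho$, by Eq. (9). The leading empirical singular value is at least $\frac34\sqrt{S_1S_2}$ and at most $|a_1|\sqrt{S_2}+\frac14\sqrt{S_1S_2}$. Hence $a_1^2\ge S_1/4$.

*Rule (a).* Here $s_1<2$ and $v_1^2>s_1/2$. For $i\in G_1$ and $k=1,2$, write

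$$\hat{\mathbb E}_k[x_i\mathbf x_{G_2}]=v_i\mathbf v_{G_2}+\mathbf d_{ik}.$$

For any fixed $\mathbf y$, the variable $\langle\mathbf d_{ik},\mathbf y\rangle$ is a centered average of $N$ i.i.d. terms. By Eq. (6), its $L^4$ norm is at most $C\|\mathbf y\|/\sqrt N$. Applying this to each coordinate gives $\mathbb E\|\mathbf d_{ik}\|^4\le Cm^2/N^2$. Since the batches are independent, $\mathbb E\langle\mathbf d_{i1},\mathbf d_{i2}\rangle^4\le Cm^2/N^4$. The score of classifier $i$ is thus $v_i^2S_2+D_i$, where

$$\mathbb ED_i^4\le C\big(v_i^4S_2^2/N^2+m^2/N^4\big).$$

A union bound gives

$$\Pr\Big(\max_i|D_i|>\frac{v_1^2S_2}4\Big)\le\frac C{(Ns_1s_2)^2}+\frac{Cm^3}{(Ns_1s_2)^4}\le C\rho^2+C\rho_3\frac m{ns_1}\le C\rho.$$

The last step uses $m/(ns_1)\le s_1<2$. Outside this event, the maximizer has $v_i^2\ge v_1^2/2\ge s_1/4$.

**Step 3: The other two views.** Condition on batches 1 and 2, and suppose that $a_1^2\ge c\bar s_1$. By Eq. (6) and Chebyshev's inequality, except with probability $C/(N\bar s_1)$,

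$$|\hat{\mathbb E}_3[U_1\zeta]|\ge|a_1|/2,\qquad\hat{\mathbb E}_3U_1^2\le2(1+a_1^2).$$

Let $\mathbf y$ be the vector of values of $U_1$ on batch 3, scaled to unit norm. Then

$$\langle\mathbf y,\boldsymbol\zeta\rangle^2\ge\frac{Na_1^2}{8(1+a_1^2)}\ge cN\bar s_1.$$

Put $\phi(t)=t\min\{1,n\bar s_1t/m\}$. By Lemma 5(a) and Eqs. (9) and (10), the view $\mathbf u_g\propto\mathbf w_{G_g}$ has $a_g^2\ge c\phi(s_g)$, except with probability $C\rho$. There are three cases.

- Suppose $s_1>4$. The coin shows tails, and $s_3\ge s_1/2$. Since $ns_1^2\ge m$, all $a_g^2\ge c$. This suffices because $n\rho\ge1$.
- Suppose $s_1\le4$ and the coin shows tails. Then $s_3\ge s_2/2$, so the product in the lemma is at least $cs_1\phi(s_2)^2\ge c/(n(\rho_1+\rho_3))$.
- Suppose the coin shows heads. Then $s_1\le4$ and $v_2^2>s_2/2$. Lemma 5(b) gives $a_2^2\ge s_2/8$, except with probability $Cm/(ns_1s_2)^2\le C\rho_2$. The product is at least $cs_1s_2\phi(s_3)\ge c/(n(\rho_1+\rho_2))$. ∎

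## Appendix C: Selection of a candidate

*Proof of Theorem 1.* The losses are bounded by 4 and $\bar s_1$, so we may again assume that $\rho$ is small.

Consider any view, of strength $a$. By Eq. (6) and Chebyshev's inequality, except with probability $C/N$,

$$\tfrac12(1+a^2)\le1+\hat{\mathbb E}_4U^2\le\tfrac52(1+a^2).$$

After rescaling, its squared strength then lies between $\frac15\min\{1,a^2\}$ and $2\min\{1,a^2\}\le2\bar s_1$. From now on, strengths refer to the rescaled views. By Lemma 2, there is $\Gamma=c/(n\rho)\le1$ such that a candidate with a good seed has $Q\ge\Gamma$, except with probability $C\rho$.

Take a candidate with all $a_g^2\le2\bar s_1$. On batch 5, the event $\Delta>c'\sqrt\Gamma$ has probability at most $C/(N\Gamma)\le C\rho$. For a small constant $c'$, Eq. (7) shows that outside this event

$$|\hat Q-Q|\le(Q+\Gamma)/8. \tag{11}$$

Call a candidate *faulty* if some $a_g^2>2\bar s_1$, if Eq. (11) fails, or if its seed is good and $Q<\Gamma$. The number $F$ of faulty candidates satisfies $\mathbb EF\le CN\rho$. Hence $F\le N$, except with probability $C\rho$. The number of good seeds is binomial with mean at least $400N/180$. It is therefore at least $2N$, except with probability $C/N$.

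On these two events, at least $N$ candidates have a good seed and are not faulty. Each of them has $\hat Q\ge3\Gamma/4$, and so the chosen candidate does too. No candidate is chosen with conditional probability above $1/N$, so the chosen one is faulty with probability at most $\mathbb EF/N\le C\rho$.

Thus, except with probability $C\rho$, the chosen candidate has all $a_g^2\le2\bar s_1$ and, by Eq. (11), $Q\ge\Gamma/2$. Batch 6 is independent of this choice, so Lemma 1 applies with $1/(NQ)\le C\rho$. The exceptional event adds at most $C\rho$ and $C\bar s_1\rho$ to the two risks. ∎

## Appendix D: Fisher information with unknown signs

*Proof of Lemma 3.* Fix $k\ge2$. Put $\ell_j=\partial_b\log p_{b,\sigma}(X_j)$ and $L_j=\mathbb E[\ell_j\mid X_1,\dots,X_k]$. The score of the marginal law is $\sum_jL_j$. By exchangeability,

$$I_k=kJ_k+k(k-1)\mathbb E[L_1L_2].$$

Define

$$L_1'=\mathbb E[\ell_1\mid X_1,X_3,\dots,X_k],\qquad L_2'=\mathbb E[\ell_2\mid X_2,X_3,\dots,X_k].$$

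Since $\ell_1$ has mean zero given $\sigma,X_2,\dots,X_k$, we have $\mathbb E[L_1L_2']=\mathbb E[\ell_1L_2']=0$. Likewise $\mathbb E[L_1'L_2]=0$. Given $\sigma,X_3,\dots,X_k$, the variables $L_1'$ and $L_2'$ are i.i.d., so $\mathbb E[L_1'L_2']\ge0$. By the Cauchy–Schwarz inequality and symmetry,

$$\mathbb E[L_1L_2]\le\mathbb E[(L_1-L_1')(L_2-L_2')]\le\mathbb E(L_1-L_1')^2=J_k-J_{k-1}.$$

The sequence $J_k$ is nonnegative and nondecreasing. Hence some $k\in\{n+1,\dots,2n\}$ has $J_k-J_{k-1}\le J_{2n}/n$. Discarding observations cannot increase Fisher information, so

$$I_n\le I_k\le2nJ_{2n}+4nJ_{2n}.\qquad∎$$

We now consider $\mathcal F(\mathbf r)$, with $v_i=\sigma_ir_i$ and $\sigma$ uniform on $\{\pm1\}^m$. For a set $S$ of classifiers, write $z^S=\prod_{i\in S}z_i$ and $r^{2S}=(r^S)^2$. Densities and integrals are taken with respect to the uniform law on the cube. With $M_k=\mathbb E\xi^k$, one prediction vector has density

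$$p_{b,\sigma}(z)=\mathbb E_\xi\prod_i(1+\xi r_i\sigma_iz_i)=\sum_SM_{|S|}\,r^S\sigma^Sz^S. \tag{12}$$

For $b\in[0,\frac12]$ we have $|\xi|\le\sqrt3$ and $(M_0,M_1,M_2)=(1,0,1)$. Also $|M_k|+|\partial_bM_k|\le C^k$ for $k\ge1$. Suppose $s\le1$. Jensen's inequality and the bound $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$ give

$$p_{b,\sigma}\ge e^{-s}\ge e^{-1}. \tag{13}$$

The same holds for the marginal density of any subset of the classifiers.

Let $\langle\cdot\rangle$ denote the posterior mean over $\sigma$ given $2n-1$ observations, and put $\theta_i=nsr_i^2$. The next lemma limits what these observations reveal about the signs.

**Lemma 6.** *Suppose $s\le1\le ns^2$. Let $D\subseteq S$, with $|D|\le3$ and $\theta_i\le1$ for all $i\in D$. Then $\mathbb E\langle\sigma^S\rangle^2\le C\theta^D$.*

*Proof.* The case $D=\emptyset$ is trivial. Revealing the signs outside $D$ can only increase the mean square of a posterior mean. Fix those signs, and let $\mathrm{av}$ denote a uniform average over $\{\pm1\}^D$. It suffices to bound

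$$\omega=\int\frac{(\mathrm{av}_\sigma\,\sigma^D\Pi_\sigma)^2}{\mathrm{av}_\sigma\,\Pi_\sigma},\qquad\Pi_\sigma=\prod_{j=1}^{2n-1}p_{b,\sigma}(z_j).$$

Split one observation as $z=(z_D,z')$. Let $p_0$ be the density of $z'$, and let $\nu_k(z')=\mathbb E[\xi^k\mid z']$. Then $p_{b,\sigma}(z)=p_0(z')\Lambda(\sigma_Dz_D,z')$, where $\sigma_Dz_D$ is the coordinatewise product and

$$\Lambda(w,z')=\mathbb E\Big[\prod_{i\in D}(1+\xi r_iw_i)\Bigm|z'\Big]=\sum_{B\subseteq D}\nu_{|B|}(z')\,r^Bw^B\ \in\Big[\frac18,\frac{27}8\Big].$$

Let $\Lambda_0(z')$ be the geometric mean of $\Lambda(w,z')$ over $w$. By the inequality of arithmetic and geometric means,

$$\mathrm{av}_\sigma\Pi_\sigma\ge\prod_jp_0(z_j')\Lambda_0(z_j').$$

Substitute this bound and expand the square. The integral then factors over the observations, and orthogonality of the monomials in $z_D$ gives

$$\omega\le\mathrm{av}_w\big[w^DK(w)^{2n-1}\big],\qquad K(w)=\sum_{B\subseteq D}\kappa_Bw^B,\qquad\kappa_B=r^{2B}\,\mathbb E\frac{\nu_{|B|}^2}{\Lambda_0}\ge0.$$

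We next bound these coefficients. Expanding $p_0\nu_1$ as in Eq. (12), and using Eq. (13) and $M_1=0$,

$$\mathbb E\nu_1^2=\int\frac{(p_0\nu_1)^2}{p_0}\le e\sum_{\emptyset\ne B\subseteq D^c}M_{|B|+1}^2r^{2B}\le Cs.$$

For $|B|\ge2$ we have $r^{2B}=\theta^B/(ns)^{|B|}\le\theta^B/n$, because $ns\ge ns^2\ge1$. Hence $r^{2B}\mathbb E\nu_{|B|}^2\le C\theta^B/n$ for every nonempty $B\subseteq D$. Since $\Lambda_0\ge\frac18$, also $\kappa_B\le C\theta^B/n$.

For the constant coefficient, use $\mathrm{av}_w\Lambda=1$ and the inequality $\log t\ge(t-1)-C(t-1)^2$ on $[\frac18,\frac{27}8]$. They give

$$\frac1{\Lambda_0}\le\exp\big(C\,\mathrm{av}_w(\Lambda-1)^2\big)\le1+C\sum_{\emptyset\ne B\subseteq D}\nu_{|B|}^2r^{2B}.$$

Thus $\kappa_\emptyset\le1+C/n$.

As a formal polynomial in $w$, $K$ is therefore dominated coefficientwise by $1+\frac Cn\prod_{i\in D}(1+\theta_iw_i)$. So $K^{2n-1}$ is dominated by the power series $\exp\big(2C\prod_{i\in D}(1+\theta_iw_i)\big)$. Averaging against $w^D$ keeps only the monomials of odd degree in every variable. Each of these carries at least one factor $\theta_i\le1$ for every $i\in D$. Their sum is at most $\theta^De^{16C}$. ∎

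*Proof of Lemma 4.* By Bayes' rule, Eq. (13) and Parseval's identity,

$$J_{2n}=\mathbb E\int\frac{\langle\partial_bp_{b,\sigma}\rangle^2}{\langle p_{b,\sigma}\rangle}\le\sum_{|S|\ge3}C^{|S|}r^{2S}\,\mathbb E\langle\sigma^S\rangle^2.$$

Sets of size at most two are absent because $M_0,M_1,M_2$ do not depend on $b$.

Suppose $ns^2\ge1$. Choose three elements of each $S$, and apply Lemma 6 with $D$ consisting of those among them with $\theta_i\le1$. Summing over the remaining elements of $S$ costs a factor of at most $\prod_i(1+Cr_i^2)\le e^C$. Hence

$$J_{2n}\le C\sum_{i<j<k}q_iq_jq_k.$$

If $ns^2<1$, the bound $\langle\sigma^S\rangle^2\le1$ gives instead $J_{2n}\le Cs^3\le C/n$. In both cases Lemma 3 yields, uniformly over $b\in[0,\frac12]$,

$$I_n\le C\Big(1+n\sum_{i<j<k}q_iq_jq_k\Big).$$

We conclude with the van Trees inequality (Gill and Levit, 1995). It states that, for a smooth prior density $\pi$ vanishing at the ends of the parameter interval, every estimator satisfies

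$$\int\mathbb E_b(\hat\beta-b)^2\,\pi(b)\,db\ge\Big(\int I_n\,\pi+\int\frac{(\pi')^2}\pi\Big)^{-1}. \tag{14}$$

Take $\pi(b)$ proportional to $b^2(\frac12-b)^2$ on $[0,\frac12]$, for which the last integral is a finite constant. The worst-case risk over $\mathcal F(\mathbf r)$ is at least this average over $b$ and $\sigma$. ∎

## Appendix E: The minimax rate

*Proof of Theorem 2.* The bound $\mathcal M_n\le1$ is trivial. The upper bound in (b) follows from Theorem 1 with $\hat\beta=|\hat b|$, since $\rho$ is nonincreasing in each $s_k$.

**Part (a).** Take $r_i^2=A_1/(m-2)$ for all $i$. As $A_1\le m/48$, we have $r_i\le\frac14$. Also $s_3=A_1$, so $\mathcal F(\mathbf r)\subseteq\Theta(A)$.

Let $\chi^2$ be the chi-square divergence of the law of the data, averaged over $\sigma$, from the uniform law. Let $\sigma',\xi'$ be independent copies of $\sigma,\xi$, and put $V=\sum_ir_i^2\sigma_i\sigma_i'$. By Eq. (12),

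$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\Big(\mathbb E_{\xi,\xi'}\prod_i(1+\xi\xi'r_i^2\sigma_i\sigma_i')\Big)^n\le\mathbb E\,e^{9nV^2/2}\le\Big(1-9n\sum_ir_i^4\Big)^{-1/2}.$$

The first inequality uses $0\le1+t\le e^t$ for each factor, and Hoeffding's lemma for the centered variable $\xi\xi'\in[-3,3]$. The second holds because $V$ is sub-Gaussian with variance proxy $\sum_ir_i^4$.

Now $9n\sum_ir_i^4\le81nA_1^2/m\le\frac13$, so $\chi^2\le\frac14$. The averaged laws for $b=0$ and $b=\frac12$ are each within total variation $\frac14$ of the uniform law, and hence within $\frac12$ of each other. Under one of them, any estimator errs by at least $\frac14$ with probability at least $\frac14$.

**Part (b), lower bound for $A_1\le\frac1{16}$.** Consider three choices of $(r_i^2)$:

$$(A_1,A_2,A_3,0,\dots,0),\qquad\Big(A_1,A_2,\tfrac{A_3}{m-2},\dots,\tfrac{A_3}{m-2}\Big),\qquad\Big(A_1,\tfrac{A_2}{m-2},\dots,\tfrac{A_2}{m-2}\Big).$$

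Each has $s\le3A_1\le1$ and $\mathcal F(\mathbf r)\subseteq\Theta(A)$. We use $q_i\le\min\{r_i^2,3nA_1r_i^4\}$ together with

$$\sum_{i<j<k}q_iq_jq_k\le\Big(\sum_{i\ge1}q_i\Big)\Big(\sum_{i\ge2}q_i\Big)\Big(\sum_{i\ge3}q_i\Big).$$

For the three choices, the right side is at most a constant times

$$A_1A_2A_3,\qquad A_1A_2\cdot\frac{nA_1A_3^2}m,\qquad A_1\Big(\frac{nA_1A_2^2}m\Big)^2.$$

These equal $1/(n\rho_k(A))$ for $k=1,2,3$. Lemma 4 thus gives $\mathcal M_n\ge c\min\{1,\rho_k(A)\}$ for each $k$. Since $\rho_1(A)\ge1/n$, the claim follows.

**Part (b), lower bound for $A_1>\frac1{16}$.** By part (a) we may assume $nA_1^2>m/500$. Eq. (4) gives $A_3\ge A_1/2$, so $\rho(A)\le C/n$. Take all $\psi_i=\eta_i=\frac34$ and $b\in[0,\frac12]$. Then $s_3\ge3(m-2)/16\ge m/16\ge A_1$. The law of the predictions given the labels does not depend on $b$. Their Fisher information is therefore at most that of the labels, which is $n/(1-b^2)$. Eq. (14) gives $\mathcal M_n\ge c/n$.

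**Part (c).** Each $\bar s_1\rho_k$ is nonincreasing in $s_1,s_2,s_3$, and $1/n\le A_1\rho_1(A)$. Hence $\bar s_1\rho\le CA_1\rho(A)$ on $\Theta(A)$. Since $A_1\le\bar s_1$ and the loss never exceeds $A_1$, Theorem 1 gives the upper bound.

For the lower bound, note that in each of the three families above, Eq. (1) gives

$$|\psi_1-\eta_1|=\sqrt{A_1}\,\frac b{\sqrt{1-b^2}}.$$

This quantity is invariant under the swap. Given any $\hat\psi_1,\hat\eta_1$, apply the 1-Lipschitz map $t\mapsto t/\sqrt{1+t^2}$ to $|\hat\psi_1-\hat\eta_1|/\sqrt{A_1}$. The result lies in $[0,1]$, and estimates $|b|$ with squared error at most $2/A_1$ times the truncated loss. The lower bounds already proved for these families finish the argument.

**Restriction to a better-than-random majority.** The risk of any estimator with bounded loss is continuous in the parameters, and our losses are invariant under the swap. Suppose that $m$ is odd or that some $v_i=0$. Swap so that positive entries of $\mathbf v$ are at least as numerous as negative ones, and make all zero entries slightly positive. This produces a positive majority and does not decrease any $s_k$. Letting the perturbation tend to zero recovers the original risk.

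For even $m$, first run the constructions on $m-1$ classifiers and append a fair coin. This is allowed because Eq. (4) implies $A_1\le(m-1)/48$, and the hypothesis of part (a) implies $81nA_1^2/(m-1)\le\frac13$. Replacing $m$ by $m-1$ changes $\rho(A)$ by at most a constant factor. ∎
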